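# Inequalities with Bounded Coefficients for the Cardinality Induced Formulation of the Single-Source Un-capacitated Facility Location Problem and their Strength

Claude

*Autonomous unpublished manuscript*

The cardinality induced formulation of the Single-Source Un-capacitated Facility Location Problem (SSUFLP), with $m$ agents and $n$ jobs, records how many jobs each agent serves. Murthy (2022) asserted that its polytope is completely described by inequalities whose assignment coefficients are 0 or 1. We show that this is false, and replace it by bounds that are tight up to absolute constants. Add to the LP relaxation all valid inequalities with assignment coefficients in $\{0,\dots,\Delta\}$ and non-negative integer opening coefficients. For non-negative costs that may depend on the cardinalities, the worst-case integrality gap is $\Theta(1+n/\Delta)$ for every $m\ge3$. For the non-negative, not necessarily metric, costs of SSUFLP it is
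$$\Theta\Big(1+\frac{\ln\mu}{\sqrt{\ln\mu}+\ln\Delta}\Big),\qquad \mu=\min\{m,n\}\ge2 .$$
For these costs and fixed $0<\varepsilon<1/5$, the least $\Delta$ that guarantees a gap of $1+\varepsilon$ is of order $\mu$. The lower bounds persist when arbitrary real opening coefficients are allowed. Finally, the $p$-Agent Cardinality Matching inequalities, which were claimed to complete the description, leave a gap of $\Omega(m)$ on SSUFLP instances with $n<2^m$.

**Keywords:** Integer Programming, Facility Location, Valid Inequalities, Integrality Gap.

## 1. Introduction

An instance of SSUFLP consists of a set $M$ of $m$ agents (facilities) and a set $N$ of $n$ jobs (customers). Opening agent $i$ costs $f_i\ge0$, and serving job $j$ from $i$ costs $c_{ij}\ge0$. No triangle inequality is assumed. The classical formulation minimizes $fv+cx$ over the binary solutions of
$$\sum_{i\in M}x_{ij}=1\quad(j\in N),\qquad 0\le x_{ij}\le v_i\le1\quad(i\in M,\ j\in N).\tag{1}$$

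Murthy [15] splits each variable of (1) according to the number of jobs that the agent serves. His main result has two parts. The first is that every non-trivial facet of the resulting polytope is *canonical*: its assignment coefficients are 0 or 1, and its opening coefficients are non-negative integers. The second is that one family, the $p$-Agent Cardinality Matching ($p$-ACM) inequalities, contains all these facets.

Neither part holds. We therefore ask how closely canonical inequalities describe the polytope, and how large the coefficients must be to reach a prescribed accuracy.

### 1.1 Literature Review

Facets of the classical polytope have been studied by Cornuéjols and Thizy [7], Cho et al. [6], Cánovas et al. [4] and Galli et al. [10], among others. Most of their families have very small assignment coefficients. The relaxation (1) has gap $O(\log n)$ (see Hochbaum [13]), and Lee [14] has recently studied its volume. Cardinality-indexed variables were used for concentrator location by Gouveia and Saldanha-da-Gama [12] and Di Francesco et al. [8]. The closest work to ours is [15].

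Judging a class of inequalities by its worst-case ratio follows Goemans [11]. Inequalities of bounded pitch for covering problems are examined by Bienstock and Zuckerberg [3] and Faenza et al. [9]. Nägele et al. [16] refute a proposed description of a parity-constrained matching polytope by exhibiting facets with large coefficients. Their result concerns exact descriptions, whereas ours bound the error of approximate ones.

Several of our tools are borrowed. Random thresholds with a constant sum come from Lovász's theorem on covers in partite hypergraphs (see [1]). The encoding in Section 3.2, where each of three agents sees two of three inputs, is the number-on-the-forehead pattern of [5]. Locally sparse random hypergraphs were used for integrality gaps in [2]. Cost scaling and randomized rounding are standard [17].

### 1.2 Contributions of this Paper

Theorem 3.1 concerns the whole polytope. For every $m\ge3$, inequalities with assignment coefficients at most $\Delta$ approximate it within a factor $\Theta(1+n/\Delta)$. Canonical inequalities are thus off by a factor linear in $n$ with three agents, although they are exact with two.

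Theorem 4.1 gives the corresponding trade-off for SSUFLP costs, for all $m,n\ge2$ and all $\Delta$. As $\mu=\min\{m,n\}$ grows, the gap stays bounded exactly when $\Delta\ge\mu^{\Omega(1)}$. Coefficients of order $\mu$ are necessary and sufficient for a gap of $1+\varepsilon$, for fixed $\varepsilon<1/5$. Proposition 4.3 shows that the $p$-ACM inequalities can leave a gap of $\Omega(m)$, while the canonical inequalities of Section 4.1 guarantee $O(\sqrt{\log m})$.

No result of [15] is used. Its argument presumes that certain exchanges of jobs lead from a solution on a facet to another solution on that facet (see its equation (29)), which a facet does not guarantee. Our own results are polyhedral. We do not claim that our inequalities are facets or that they can be separated efficiently.

## 2.0 The Extended Formulation and its Relaxations

A *slot* is a pair $s=(i,k)$ with $i\in M$ and $1\le k\le n$. The variable $y_s$ indicates that agent $i$ serves exactly $k$ jobs, and $z_{sj}$ indicates that $j$ is one of them. The constraints of [15] are equivalent to
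$$\sum_s z_{sj}=1\qquad\text{for all } j,\tag{2}$$
$$0\le z_{sj}\le y_s\qquad\text{for all } s,j,\tag{3}$$
$$\sum_j z_{sj}=k\,y_s\qquad\text{for all } s=(i,k),\tag{4}$$
$$\sum_{k<n}y_{(i,k)}+\sum_{i'\in M}y_{(i',n)}\le1\qquad\text{for all } i.\tag{5}$$
Let $LP$ be the set of solutions of (2)–(5), and $H$ the convex hull of the binary ones. The vertices of $H$ correspond to the maps $N\to M$.

**Definition 2.1** Let $\Delta\ge1$ be an integer. An inequality
$$\alpha z\le\beta y+\beta_0\tag{6}$$
has *height* $\Delta$ if every $\alpha_{sj}$ lies in $\{0,\dots,\Delta\}$. Let $C^*_\Delta$ consist of the points of $LP$ that satisfy all inequalities of height $\Delta$ valid for $H$. Define $C_\Delta$ likewise, using only inequalities in which $\beta\ge0$ and $\beta_0$ are integral.

Thus $H\subseteq C^*_\Delta\subseteq C_\Delta$, and $C_1$ is the relaxation given by all canonical inequalities. We prove upper bounds for $C_\Delta$ and lower bounds for $C_\Delta^*$, so that every bound applies to both.

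**Definition 2.2** Given costs $c_{sj},f_s\ge0$, let $OPT$ be the minimum of $cz+fy$ over $H$. For $H\subseteq R\subseteq LP$, let $\Gamma(R)$ be the least $g\ge1$ such that $OPT\le g\,(cz+fy)$ for all such costs and all $(z,y)\in R$. Define $\gamma(R)$ likewise for SSUFLP costs, that is, costs that do not depend on $k$.

On $LP$, equations (2) and (4) turn any linear objective into a non-negative one, up to a constant. Hence $\Gamma(R)=1$ if and only if $R=H$.

**Lemma 2.1** Let $(z,y)\in LP$. Suppose that for every $\alpha$ with entries in $\{0,\dots,\Delta\}$ there is a point $(z',y)\in H$, with the same $y$, such that $\alpha z'\ge\alpha z$. Then $(z,y)\in C_\Delta^*$.

**Proof:** If (6) is valid, then $\alpha z\le\alpha z'\le\beta y+\beta_0$. □

**Lemma 2.2** Let $a$ have entries in $\{0,\dots,\Delta\}$, let $b\ge0$ be integral, and let $\tau$ be the minimum of $az+by$ over $H$. Then $az+by\ge\tau$ holds on $C_\Delta$.

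**Proof:** By (2), this is (6) with $\alpha_{sj}=\Delta-a_{sj}$, $\beta=b$ and $\beta_0=n\Delta-\tau$. □

**Example 1.** Let $m=2$. For $k<n$, put $s=(1,k)$ and $s'=(2,n-k)$. The canonical inequalities $z_{sj}+z_{s'j}\le y_s$ and $z_{sj}+z_{s'j}\le y_{s'}$ are valid. Summing over $j$ and using (4) shows that $y_s=y_{s'}$ and that all of them are tight. By (2), the numbers $y_{(1,1)},\dots,y_{(1,n)},y_{(2,n)}$ then sum to one. If $y_s>0$, the vector $(z_{sj}/y_s)_j$ is a convex combination of incidence vectors of $k$-subsets of $N$. Hence $C_1=H$. □

## 3.0 Approximating the Polytope $H$

**Theorem 3.1** For all $m\ge3$, $n\ge2$ and $\Delta\ge1$,
$$\max\Big\{1,\frac{n}{10^6\Delta}\Big\}\le\Gamma(C^*_\Delta)\le\Gamma(C_\Delta)\le1+\frac{n-2}{2\Delta}.$$

The two bounds are Propositions 3.1 and 3.2.

### 3.1 Rounded Cost Inequalities

**Proposition 3.1** For every $m$ and every $n\ge2$, $\Gamma(C_\Delta)\le1+(n-2)/(2\Delta)$.

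**Proof:** By (4), we may move $f_{(i,k)}/k$ onto each $c_{(i,k)j}$ and assume $f=0$. We may also assume $OPT>0$.

There are random variables $U_j$ $(j\in N)$, each uniform on $[0,1]$, whose sum is always $n/2$. To obtain them, use pairs $(U,1-U)$ and, if $n$ is odd, one triple $(U,\,U',\,\frac32-U-U')$ with $U'=(U+\frac12)\bmod1$. Put
$$\theta=\frac{OPT}{\Delta-1+n/2},\qquad a_{sj}=\min\{\Delta,\lfloor c_{sj}/\theta+U_j\rfloor\}.$$

Consider a vertex of $H$. Either one of its $n$ assignments has coefficient $\Delta$, or their coefficients sum to more than $OPT/\theta+n/2-n=\Delta-1$. So $az\ge\Delta$ is always valid, and it holds on $C_\Delta$ by Lemma 2.2. Since $\mathbb E\,a_{sj}\le c_{sj}/\theta$, taking expectations gives $cz\ge\theta\Delta$ on $C_\Delta$. □

### 3.2 A Construction with Three Agents

We build two distributions on open slots that have the same marginals. One suits a few control jobs, and the other suits all remaining jobs. An inequality of small height cannot weigh the few heavily enough against the many.

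**Proposition 3.2** If $m\ge3$ and $n>10^6\Delta$, then $\Gamma(C_\Delta^*)\ge n/(10^6\Delta)$.

**Proof:** *I) Slots.* Let $r=\lfloor(n-65)/4\rfloor$. For $p=(p_1,p_2)\in\mathbb F_2^2$, let $\bar p\in\{0,1,2,3\}$ be the integer with binary digits $p_1,p_2$. A *configuration* $(p,q,w)\in(\mathbb F_2^2)^3$ opens agents 1, 2 and 3 with cardinalities
$$k_1=r+49+4\bar q-16\bar w,\quad k_2=r+4+16\bar w-\bar p,\quad k_3=n-2r-53+\bar p-4\bar q.$$
These sum to $n$, and they satisfy $r+1\le k_1,k_2\le r+61$ and $k_3\ge2r$. Each of the three agents has 16 such *admissible* slots, in bijection with $(q,w)$, $(p,w)$ and $(p,q)$ respectively. Give these slots the colours
$$\chi_1=q_1+q_2+w_1,\qquad\chi_2=p_1+p_2+w_2,\qquad\chi_3=1+p_1+q_2\qquad\text{in }\mathbb F_2 .$$
Each agent has eight admissible slots of each colour. With $\sigma=p+q+w$, we have
$$\chi_1=\chi_3+1+\sigma_1,\qquad\chi_2=\chi_3+1+\sigma_2.\tag{7}$$

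Call a configuration *balanced* if $\sigma=(0,0)$, and *split* if $\sigma\in\{(1,0),(0,1)\}$. Each admissible slot lies in one of the 16 balanced configurations and in two of the 32 split ones. By (7):

- in a balanced configuration, $\chi_1=\chi_2\ne\chi_3$;
- in a split configuration, $\chi_1\ne\chi_2$;
- the two split configurations containing a given slot of agent 1 or 2 have different values of $\chi_3$.

*II) Costs.* Admissible slots have opening cost 0, and all other slots have opening cost $n$. There are $2r$ *ordinary* jobs of each colour. An ordinary job pays 1 at an admissible slot of the other colour, and 0 elsewhere.

The other $n-4r\le68$ jobs are *control* jobs. For each colour, one control job pays 0 at the admissible slots of agents 1 and 2 of that colour, and pays $n$ elsewhere. The remaining control jobs pay nothing.

A solution of cost below $n$ uses only admissible slots, and opens agents 1 and 2 with different colours. One colour then has a single open slot, of cardinality at most $r+61$, for its $2r$ ordinary jobs. Hence $OPT\ge r-61$.

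*III) The fractional point.* In every configuration, reserve $r$, $r$ and $2r$ seats of agents 1, 2 and 3 for ordinary jobs, and the other seats for control jobs. Let $y_s=1/16$ on admissible slots and $y_s=0$ elsewhere. This is the mean of $y$ both for a uniformly random balanced configuration and for a uniformly random split one. We define three partial assignment vectors as expectations.

- For $z^C$, draw a split configuration and seat the control jobs in a fixed way of cost zero. This is possible because $\chi_1\ne\chi_2$ and agents 1 and 2 each have a control seat.
- For $z^*$, draw a balanced configuration. Send the ordinary jobs of colour $\chi_3$ to agent 3, and halve the others uniformly at random between agents 1 and 2.
- For $z^0$, draw a split configuration and seat the ordinary jobs uniformly at random.

Put $\epsilon=68\cdot1024\,\Delta/r<1$ and
$$z=\big(z^C,\ (1-\epsilon)z^*+\epsilon z^0\big).\tag{8}$$
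All three experiments have slot marginals $y$ and respect the reserved seats, so $(z,y)\in LP$. Only $z^0$ incurs a cost, namely $2r$. The point therefore costs $2\epsilon r=139264\,\Delta$. Since $r-61\ge(n-312)/4$, the ratio of $OPT$ to this cost exceeds $n/(10^6\Delta)$.

*IV) Membership in $C_\Delta^*$.* Fix $\alpha$ as in Lemma 2.1. Call ordinary jobs $j,j'$ *alike* if, in every split configuration, $\alpha_{sj}-\alpha_{sj'}$ takes the same value on the three slots. Take a maximal collection of $\nu$ disjoint pairs of ordinary jobs that are not alike. The unpaired ordinary jobs are then mutually alike.

*Case 1: $2\nu\le r$.* Consider the following rule in a random split configuration. A job goes to agent 3 if $\chi_3$ is its colour, and otherwise to whichever of agents 1 and 2 has its colour. By I), the job reaches each slot of its colour with probability $1/16$ for agent 3, and with probability $1/32$ for agents 1 and 2. These are exactly its values in $z^*$.

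Seat the paired jobs by this rule. There are at most $r$ of them, so they fit. Seat the other ordinary jobs arbitrarily, and let $z'$ be the expectation. Then $(z^C,z',y)\in H$.

We claim that $\alpha z'=\alpha z^*$. Fix an unpaired ordinary job $j_0$, and subtract $\alpha_{sj_0}$ from the coefficients of all ordinary jobs at each slot $s$. Both sides change equally, because $z'$ and $z^*$ load each slot equally. A paired job contributes equally to both sides, since its entries in $z'$ and $z^*$ agree. The coefficient of an unpaired job is now constant on each split configuration. Its contribution to $\alpha z'$ is thus what it would be under the rule, which is its contribution to $\alpha z^*$. This proves the claim. Replacing $z^*$ by $z'$ in (8) gives the required point of $H$.

*Case 2: $2\nu>r$.* In the experiment for $z^0$, exchange the two jobs of a pair whenever this increases the value of $\alpha$. For each pair, some split configuration has an ordered pair of slots at which the exchange gains at least 1. The two jobs land there with probability at least $\frac1{32}\cdot\frac14\cdot\frac14$. We obtain $(z^C,z'',y)\in H$ with $\alpha z''\ge\alpha z^0+r/1024$.

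Next, complete the experiment for $z^*$ by seating the control jobs arbitrarily. This gives $(\tilde z^C,z^*,y)\in H$ with $\alpha\tilde z^C\ge\alpha z^C-68\Delta$. Combine these two points with weights $\epsilon$ and $1-\epsilon$. The result has $\alpha$-value at least $\alpha z+\epsilon r/1024-68\Delta=\alpha z$.

In both cases Lemma 2.1 applies. □

**Corollary 3.1** If $m\ge3$ and $n>10^6\Delta$, then some facet of $H$ is not defined by any inequality of height $\Delta$.

**Proof:** Let $\alpha z=\beta y+\beta_0$ be an equation valid for $H$, with real coefficients. Exchanging two jobs preserves it, so all ordinary jobs are alike. Case 1 uses no assumption on the entries of $\alpha$, and it shows that the point (8) satisfies the equation. This point thus lies in the affine hull of $H$ but not in $H$. Hence, for some facet, it violates every inequality defining that facet. It violates no valid inequality of height $\Delta$. □

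## 4.0 Approximating the Optimum of SSUFLP

**Theorem 4.1** Let $m,n\ge2$ and $\Delta\ge1$. Put $\mu=\min\{m,n\}$ and $\rho=\ln\mu/(\sqrt{\ln\mu}+\ln\Delta)$.

a) $\max\{1,\rho/33\}\le\gamma(C_\Delta^*)\le\gamma(C_\Delta)\le10+5\rho$.

b) If $0<\varepsilon\le1$ and $\Delta\ge25\mu/\varepsilon^2$, then $\gamma(C_\Delta)\le1+\varepsilon$. If $\Delta\le2^{-896}\mu$, then $\gamma(C^*_\Delta)\ge6/5$.

The upper bounds are proved in Section 4.1, and the lower bounds in Sections 4.2 and 4.3.

### 4.1 Inequalities at Several Cost Scales

Fix $(z,y)\in C_\Delta$. Put $x_{ij}=\sum_kz_{(i,k)j}$ and $v_i=\sum_ky_{(i,k)}$. These satisfy (1), and the point costs $V=fv+cx$. For $S\subseteq M$, write $f(S)=\sum_{i\in S}f_i$ and
$$c_j(S)=\min_{i\in S}c_{ij},\qquad d_j(S)=\min\Big\{c_j(S),\ \min_{i\in M}(c_{ij}+f_i)\Big\},$$
where $c_j(\emptyset)=\infty$. A job can always open an agent for itself, so
$$OPT\le f(S)+\sum_jd_j(S),\qquad d_j(S)\le\sum_ix_{ij}(c_{ij}+f_i)\le V.\tag{9}$$
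In particular, we may assume $V>0$.

Apply Lemma 2.2 to coefficients that do not depend on $k$. For any $a_{ij}\in\{0,\dots,\Delta\}$ and integers $b_i\ge0$, it gives a non-empty $S\subseteq M$ with
$$b(S)+\sum_j\min_{i\in S}a_{ij}\le bv+ax.\tag{10}$$

**Lemma 4.1** For every $\theta>0$ there is a set $S_\theta$ with $f(S_\theta)\le2V$ and
$$\sum_{j:\ d_j(S_\theta)\ge4\theta}\min\{d_j(S_\theta),\Delta\theta\}\le2V.$$

**Proof:** Use (10) with $a_{ij}=\min\{\Delta,\lfloor c_{ij}/\theta\rfloor\}$ and $b_i=\lfloor f_i/\theta\rfloor$. Its right-hand side is at most $V/\theta$. Let $S_\theta=\{i\in S:f_i\ge\theta\}$. Then $f(S_\theta)\le2\theta\,b(S)\le2V$.

Every $i\in S$ has $c_{ij}\ge d_j(S_\theta)-\theta$, since either $i\in S_\theta$ or $f_i<\theta$. If $d_j(S_\theta)\ge4\theta$, this gives $\theta a_{ij}\ge\frac12\min\{d_j(S_\theta),\Delta\theta\}$ for all $i\in S$. Now sum over these jobs. □

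The next lemma handles all small costs with a single inequality.

**Lemma 4.2** For $\theta>0$ and $0<\eta\le1$ there is a non-empty set $S$ with
$$f(S)+(1-\eta/2)\sum_j\min\{c_j(S),\Delta\theta\}\le V+\theta m(1+1/\eta).$$

**Proof:** Take independent $U_j$, uniform on $[0,1)$. Put $a_{ij}=\lfloor\min\{\Delta,c_{ij}/\theta\}+U_j\rfloor$ and $b_i=\lfloor f_i/\theta\rfloor$. Then $\mathbb E(bv+ax)\le V/\theta$.

For non-empty $S$, the variable $X_S=\sum_j\min_{i\in S}a_{ij}$ is a sum of independent 0–1 variables, some of them constant. Its mean is $e_S=\sum_j\min\{\Delta,c_j(S)/\theta\}$. Hence
$$\mathbb E\,e^{-\eta X_S}\le e^{-(1-e^{-\eta})e_S}\le e^{-\eta(1-\eta/2)e_S}.$$
Let $Y=\max_S\{(1-\eta/2)e_S-X_S\}$. Then $\mathbb E\,e^{\eta Y}\le2^m$, so $\mathbb EY\le m/\eta$ by Jensen's inequality.

Fix an outcome with $bv+ax+Y\le V/\theta+m/\eta$. The set $S$ of (10) then satisfies $b(S)+(1-\eta/2)e_S\le V/\theta+m/\eta$. Finally, $f(S)\le\theta(b(S)+m)$. □

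**Proposition 4.1** The upper bounds of Theorem 4.1 hold.

**Proof:** a) Let $\theta_0=V/\mu$. There is a set $S_*$ with $f(S_*)\le3V$ and $\sum_j\min\{d_j(S_*),\theta_0\}\le6V$. For $\mu=n$, take $S_*=\emptyset$. For $\mu=m$, use Lemma 4.2 with $\theta=\theta_0$ and $\eta=1$.

Put $D=e^\rho$, $K=\lceil\ln\mu/\ln(D\Delta)\rceil$ and $\theta_t=(D\Delta)^t\theta_0$. Then $\theta_K\ge V$. Let
$$S=S_*\cup S_{\theta_0}\cup\dots\cup S_{\theta_{K-1}},$$
so that $f(S)\le(2K+3)V$. We bound $\sum_jd_j(S)$ by ranges.

- The jobs with $d_j(S)<4\theta_0$ contribute at most $24V$.
- A job with $4\theta_t\le d_j(S)<4\theta_{t+1}$ has $d_j(S_{\theta_t})\ge4\theta_t$ and $d_j(S)\le4D\min\{d_j(S_{\theta_t}),\Delta\theta_t\}$. By Lemma 4.1, each of these $K$ ranges contributes at most $8DV$.

By (9) there are no other jobs. Thus $\sum_jd_j(S)\le32DKV$.

Now let $\lambda=\ln(32DK)$, and put each agent $i$ into a set $T$ independently with probability $1-e^{-\lambda v_i}$. Then $\mathbb Ef(T)\le\lambda fv$. With $u_j(t)=\sum_{i:c_{ij}>t}x_{ij}$, the bound $x_{ij}\le v_i$ and convexity give
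$$\Pr[d_j(T)>t]\le e^{-\lambda(1-u_j(t))}\le u_j(t)+e^{-\lambda}.$$
Integrating over $0\le t\le d_j(S)$ yields $\mathbb E\,d_j(S\cup T)\le\sum_ic_{ij}x_{ij}+e^{-\lambda}d_j(S)$. Applying (9) to $S\cup T$, we obtain
$$OPT\le(2K+4+\lambda)V\le(3K+\rho+7)V.$$
Finally, $\rho+\ln\Delta\ge\frac34(\sqrt{\ln\mu}+\ln\Delta)$, because $s^2+st+t^2\ge\frac34(s+t)^2$. Hence $K\le1+4\rho/3$, and $OPT\le(10+5\rho)V$.

b) If $\mu=n$, use Proposition 3.1. If $\mu=m$ and $OPT>0$, use Lemma 4.2 with $\theta=OPT/\Delta$ and $\eta=\sqrt{m/\Delta}\le\varepsilon/5$. Its left-hand side is at least $(1-\eta/2)OPT$, whether or not some term is truncated. Therefore
$$V\ge(1-\tfrac32\eta-\eta^2)\,OPT\ge(1-\varepsilon/2)\,OPT\ge OPT/(1+\varepsilon).\qquad□$$

### 4.2 Fixing the Cardinalities

The lower bounds must withstand coefficients that depend on $k$. We achieve this by padding an instance so that each agent has a single relevant cardinality.

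A *sparse instance* has agents $M_0$, jobs $N_0$, a set $E\subseteq M_0\times N_0$ of allowed pairs that covers every job, and non-negative costs. Let $LP_0$ be the set defined by (1) with $x$ restricted to $E$. Let $H_0$ be its integer hull and $OPT_0$ its integer optimum.

**Lemma 4.3** Let $m\ge2|M_0|+1$ and $n\ge|N_0|+|E|$. There is an SSUFLP instance of size $(m,n)$ with $OPT\ge OPT_0$, and an affine map $\Phi$ that does not increase cost, such that $\Phi(LP_0)\subseteq LP$ and $\Phi(H_0)\subseteq H$.

Moreover, let $(x,v)\in LP_0$. Suppose that for every integral $\hat\alpha\in[-\Delta,2\Delta]^E$ some $(x',v)\in H_0$ has $\hat\alpha x'\ge\hat\alpha x$. Then $\Phi(x,v)\in C_\Delta^*$.

**Proof:** First delete any agent that lies in no allowed pair. Add a twin $\bar\imath$ for each $i\in M_0$, a collector $o$, and enough idle agents to reach $m$. Add a filler job $e$ for each $e\in E$, and enough spare jobs to reach $n$. New agents open at no cost, and new jobs cost nothing anywhere. A job of $N_0$ pays $OPT_0$ outside its allowed pairs. Thus $OPT\ge OPT_0$.

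Agents $i$ and $\bar\imath$ use only the cardinality equal to the number of allowed pairs at $i$. The collector uses only the cardinality $n-|E|$. Suppressing these cardinalities, define $\Phi$ by $y_i=v_i$, $y_{\bar\imath}=1-v_i$, $y_o=1$, and, for $e=(i,j)\in E$,
$$z_{ij}=x_e,\qquad z_{ie}=v_i-x_e,\qquad z_{\bar\imath e}=1-v_i,\qquad z_{oe}=x_e.\tag{11}$$
Spare jobs go to $o$, and all other variables are zero. Substitution verifies (2)–(5) for points of $LP_0$, and binary points map to binary points.

The vector $y$ depends only on $v$. By (11), $\alpha z$ equals $\hat\alpha x$ plus a function of $v$, where $\hat\alpha_e=\alpha_{ij}-\alpha_{ie}+\alpha_{oe}\in[-\Delta,2\Delta]$. The last assertion now follows from Lemma 2.1. □

### 4.3 A Construction with Several Job Classes

Fix an integer $L\ge2$. Put $r=16L$ and, for $1\le\ell\le L$,
$$m_\ell=2^r(2^{14r}\Delta)^{\ell-1},\qquad n_\ell=2^{5r}m_\ell.$$
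The agents are a *reserve* agent 0, a *hub* for each vertex of the cube $\{0,1\}^L$, and disjoint sets $M_\ell$ of $m_\ell$ *local* agents. The jobs form classes $N_\ell$ of size $n_\ell$. A job $j\in N_\ell$ is allowed at the reserve, at a set $A_j$ of hubs, and at a set $B_j\subseteq M_\ell$ of size $2r$. The set $A_j$ contains exactly one end of every cube edge in direction $\ell$.

**Lemma 4.4** The sets $A_j$ and $B_j$ can be chosen so that the following hold for every $\ell$.

i) Every $J\subseteq N_\ell$ with $|J|\le2^{-r}m_\ell$ satisfies $|\bigcup_{j\in J}B_j|\ge r|J|$.

ii) Let $T$ be a set of at most $L$ hubs containing no edge in direction $\ell$, and let $U\subseteq M_\ell$ with $|U|\le m_\ell/2$. Then at least $m_\ell$ jobs of $N_\ell$ have $A_j\cap T=B_j\cap U=\emptyset$.

**Proof:** Treat each class separately, and choose all its sets independently and uniformly.

For $1\le t\le2^{-r}m_\ell$, let $\xi=ert/m_\ell$. Since $r\ge32$, we have $\xi\le2^{-16}$. The probability that some set of $t$ jobs violates i) is at most
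$$\binom{n_\ell}{t}\binom{m_\ell}{rt}\Big(\frac{rt}{m_\ell}\Big)^{2rt}\le\big(e^2r\,2^{5r}\xi^{r-1}\big)^t\le4^{-t}.$$
So i) fails with probability at most $1/3$.

For fixed $T$ and $U$, a job avoids both with probability at least $2^{-L}4^{-2r}$, because $m_\ell\ge8r$. The expected number of such jobs is therefore at least $2^{r-L}m_\ell\ge16m_\ell$. A sum $X$ of independent 0–1 variables satisfies the Chernoff bound $\Pr[X<\mathbb EX/2]\le e^{-\mathbb EX/8}$. There are at most $4^{m_\ell}$ pairs $(T,U)$, so ii) fails with probability at most $(4/e^2)^{m_\ell}<1/2$. □

**Proposition 4.2** If $L\ge2$ and $\mu\ge2^{224L^2}\Delta^{L-1}$, then $\gamma(C_\Delta^*)\ge2(L+1)/5$.

**Proof:** In the sparse instance above, both $2|M_0|+1$ and $|N_0|+|E|$ are at most $2^{6r}m_L\le2^{224L^2}\Delta^{L-1}$. So Lemma 4.3 applies.

*I) Costs.* A hub opens at cost 1, an agent of $M_\ell$ at cost $4/m_\ell$, and the reserve at cost 0. A job of $N_\ell$ pays $(L+1)/m_\ell$ at the reserve and nothing at its other allowed agents.

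Suppose that a solution costs less than $L+1$. Its set $T$ of open hubs has size at most $L$. Let $t$ be the number of directions in which $T$ contains an edge. For each other direction $\ell$, more than half of $M_\ell$ is open, since otherwise Lemma 4.4 ii) forces $m_\ell$ jobs to the reserve. Each such direction thus costs more than 2.

If $t=0$, the cost is at least $2L$. If $t\ge1$, choose one edge of $T$ in each of the $t$ directions. These edges form a forest, because a cycle of the cube uses every direction an even number of times. So $|T|\ge t+1$, and the cost is at least $t+1+2(L-t)\ge L+1$. Both cases are contradictory. Hence $OPT_0\ge L+1$.

*II) The fractional point.* Let $v_0=1$, let $v_i=2^{1-L}$ for hubs, and let $v_i=1/r$ for local agents. Define a probability distribution for each job by
$$\pi_{ij}=\frac{2^{1-L}}3\quad(i\in A_j),\qquad\pi_{ij}=\frac1{3r}\quad(i\in B_j).$$
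All these values are at least $2^{-r}$. With $\epsilon=2^{-6r}$, put $x_{0j}=\epsilon$ and $x_{ij}=(1-\epsilon)\pi_{ij}$ for $i\in A_j\cup B_j$. Then $(x,v)\in LP_0$, and its cost is
$$2+4L/r+L(L+1)2^{-r}\le5/2.$$
It remains to verify the hypothesis of Lemma 4.3.

*III) A random solution.* Fix an integral $\hat\alpha\in[-\Delta,2\Delta]^E$. Call a job *active* if its coefficients are not all equal. Let $h$ be the largest $\ell$ such that $N_\ell$ has more than $2^{-r}m_\ell$ active jobs, with $h=0$ if there is none. By Lemma 4.4 i) and Hall's theorem, the active jobs in classes above $h$ have pairwise disjoint sets $P_j\subseteq B_j$ of size $r$.

Open the reserve and a uniformly random hub $g$. If $h\ge1$, also open the neighbour of $g$ in direction $h$. Independently, *mark* and open each local agent with probability $1-3^{-1/(2r)}\le(\ln3)/(2r)$. Let $\kappa_j$ be a uniformly random marked agent of $B_j$, if there is one. By symmetry, $\kappa_j$ equals each agent of $B_j$ with probability $1/(3r)$, and it is undefined with probability $1/3$.

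For each active job in a class $\ell\ge h$, choose an open agent $I_j$ as follows.

- If $\ell=h$, take $\kappa_j$ when it is defined. Otherwise take the unique open hub in $A_j$.
- If $\ell>h$, take $\kappa_j$ when it lies in $B_j\setminus P_j$, which has probability $1/3$. Otherwise take $g$ if $g\in A_j$. Failing that, which has overall probability $1/3$, take a uniformly random agent of $P_j$ and open it.

In the first case, a given hub of $A_j$ is chosen with probability $\frac13\cdot2^{1-L}$. In the second, it is chosen with probability $\frac23\cdot2^{-L}$. In both cases, each agent of $B_j$ is chosen with probability $1/(3r)$. So $I_j$ always has distribution $\pi_{\cdot j}$.

A hub is open with probability at most $2^{1-L}$. A local agent is open with probability at most $(\ln3)/(2r)+1/(3r)<1/r$. Open further agents at random so that the marginals are exactly $v$.

Assign each job treated above to $I_j$, with one exception: if $\hat\alpha_{I_jj}<\hat\alpha_{0j}$, divert it to the reserve with probability $2\epsilon$. Assign all other jobs to the reserve. Let $(x',v)\in H_0$ be the expectation.

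*IV) Comparison.* Inactive jobs contribute nothing to $\hat\alpha(x'-x)$. For an active job in a class $\ell\ge h$, put $\delta_i=\hat\alpha_{ij}-\hat\alpha_{0j}$. Its contribution is
$$\sum_i\pi_{ij}\big(\delta_i+2\epsilon\max\{-\delta_i,0\}-(1-\epsilon)\delta_i\big)=\epsilon\sum_i\pi_{ij}|\delta_i|\ge2^{-7r}.$$
This settles the case $h\le1$. If $h\ge2$, class $h$ gains more than $2^{-8r}m_h$ in total. The classes below $h$ lose at most
$$3\Delta\cdot2n_{h-1}=6\cdot2^{-9r}m_h\le2^{-8r}m_h.$$
Hence $\hat\alpha x'\ge\hat\alpha x$. □

**Proof of Theorem 4.1:** Only the lower bounds remain. For b), take $L=2$ in Proposition 4.2.

For a), we may assume $\rho\ge26$. Take $L=\lfloor\rho/13\rfloor$. Since $224\ln2<169$ and $\rho\le\sqrt{\ln\mu}$,
$$\ln\big(2^{224L^2}\Delta^{L-1}\big)\le\rho(\rho+\ln\Delta)\le\ln\mu .$$
Proposition 4.2 gives $\gamma(C^*_\Delta)\ge2\rho/65\ge\rho/33$. □

### 4.4 The $p$-Agent Cardinality Matching Inequalities

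The $p$-ACM inequalities are (43), (55) and (57) of [15]. We need their form only at points of $LP$ supported on cardinalities $m<k\le n-m$.

On these cardinalities, (43) and (55) have 0–1 coefficients $\alpha$ and $\beta_0=|W|-1$ for a set $W$ of agents. Their opening coefficients are $k-1$ for agents in $W$ and $k$ for the others. By (2) and (4), they read
$$\sum_{(s,j):\ \alpha_{sj}=0}z_{sj}+\sum_{i\in W}\Big(1-\sum_ky_{(i,k)}\Big)\ge1.\tag{12}$$

Inequality (57) holds automatically at such points. In the notation of [15], we have $n'\le p\le m$, so the only surviving part of its left-hand side is $\sum_{i\in W_p(1)}\sum_{k<k(i)}z_{(i,k)j(i)}$. This is at most $|W_p(1)|$, which is the constant on its right-hand side. The other terms on that side are non-negative.

**Proposition 4.3** For each even $t\ge8$ there is an SSUFLP instance with $m=2t+1$ and $n<2^m$ that has the following properties. Its optimum is at least $t/2+1$, and some point of $LP$ of cost 4 satisfies all valid $p$-ACM inequalities.

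**Proof:** Take a sparse instance with $t$ agents of opening cost 1. For each set of $t/2$ agents, create a job that is allowed exactly there, at cost 0. Then $OPT_0=t/2+1$. Put $x_e=2/t$ and $v_i=4/t$. This point lies in $LP_0$ and costs 4.

Apply Lemma 4.3 with $m=2t+1$ and $n=(1+t/2)\binom t{t/2}$. The cardinalities used are $\frac12\binom t{t/2}$ and $\binom t{t/2}$, and both lie in $(m,n-m]$. It therefore suffices to check the valid inequalities of the form (12).

By the definition of $\Phi$, each summand of (12) becomes one of $0$, $1$, $x_e$, $v_i-x_e$, $v_i$ and $1-v_i$. Suppose that their sum at our point is below 1. We construct a binary solution at which they all vanish, contradicting validity.

No summand is the constant 1. Call agent $i$ *charged* if some summand is $v_i$, or is $x_e$ or $v_i-x_e$ for a pair $e$ at $i$. Each of these has value at least $2/t$, so fewer than $t/2$ agents are charged. If no charged agent $i$ has a summand $1-v_i$, open exactly the uncharged agents. They can serve every job, and all summands vanish.

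Otherwise, a charged agent $i$ has a summand $1-v_i$, and the remaining summands total less than $4/t$. There is then exactly one other non-zero summand. It is $x_e$ or $v_i-x_e$ for some $e=(i,j)$. Open all agents, and assign $j$ away from $i$ in the first case and to $i$ in the second. □

**Example 2.** For $t=8$, we obtain an instance with 17 agents and 350 jobs. Its optimum is at least 5, while the $p$-ACM relaxation has value at most 4. □

## 5.0 Concluding Remarks

The complete description asserted in [15] fails, and Theorems 3.1 and 4.1 determine what holds in its place. With at least three agents, a constant-factor approximation of the whole polytope requires assignment coefficients of order $n$, and these suffice. For SSUFLP costs, any fixed positive power of $\min\{m,n\}$ gives a constant factor, and nothing smaller does. The upper bounds for SSUFLP use only coefficients that are independent of the cardinalities. In the worst case, letting bounded coefficients depend on the cardinalities therefore improves the gap by at most a constant factor.

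We have not optimized the constants, and the leading constant in Theorem 3.1 is open. So are the exact rate at which $\Gamma(C_\Delta)$ tends to 1 when $\Delta$ is much larger than $n$, and the trade-off for metric costs. For computation, the main question is whether an efficiently separable family can recover a useful part of these bounds on practical instances.
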